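# Sharp limits of out-of-distribution generalisation for learning quantum channels with coherent states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous variable channel is most easily probed with coherent states of bounded amplitude. Pereira, Zhuang and Banchi proved that two channels which agree well enough on these probes nearly agree on any other given input, and asked how fast the error can grow with the input energy. We determine how far such a guarantee can reach when nothing else is known about the channels. Suppose the outputs differ by at most $\epsilon_0$ in trace norm for all amplitudes up to $\tau$. We associate with $\tau$ and $\epsilon_0$ an explicit oval, with semi-axes $a>b$. For coherent inputs, generalisation breaks down at amplitude $a$, and we find the worst case error at every amplitude, up to a factor polynomial in $\log(1/\epsilon_0)$ and $1/\tau$. For arbitrary inputs with a photon number cut-off, idlers included, it breaks down at $b^2$ photons. For $\tau\ge1$ and a fixed number of modes, both thresholds are sharp to within $O(\sqrt{\log\log(1/\epsilon_0)})$ in amplitude. As a consequence, if a probe of average photon number $n$ distinguishes two channels perfectly, the best bias achievable with coherent states of at most that energy can be as small as $e^{-(\gamma+o(1))n}$, and no smaller, where $\gamma\approx2.10$.

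## I. Introduction

An optical process can be characterised by sending laser pulses through it and measuring the outputs [2,3]. With exact data, arbitrarily dim pulses suffice, because the output depends analytically on the amplitude [3]. Real data have finite precision, and the learned channel is then reliable only for a limited range of inputs.

Pereira, Zhuang and Banchi [1] formulated this as a problem of out-of-distribution generalisation. For arbitrary single-mode channels, they converted an error bound on low energy coherent states into bounds for brighter coherent states and for non-classical states. Their general bounds require a very small training error, and they left open the worst case dependence on the input energy. They also raised the trade-off between training energy and precision, the largest possible advantage of a non-classical probe, and the extension to several modes and idlers.

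We address these questions with matching upper and lower bounds. The bounds hold for every training energy and every precision, so they cover the regime in which the training energy, the test energy and $\log(1/\epsilon_0)$ are all comparable. They come from a planar free boundary problem, which we solve explicitly.

Section II states the results. Sections III and IV treat coherent and general inputs, and Section V evaluates the thresholds in examples. Section VI compares our results with earlier work, and Section VII concludes. The longer proofs are in the appendices.

## II. Overview

Let $\Psi$ and $\Phi$ be channels from $m$ bosonic modes to an arbitrary system. Fix $\tau>0$ and $0<\epsilon_0<2$. We call the pair *close* if

$$\|(\Psi-\Phi)[|\alpha\rangle\langle\alpha|]\|_1\le\epsilon_0\qquad\text{for all }\alpha\in\mathbb C^m,\ |\alpha|\le\tau .\tag{1}$$

We study the supremum of the output trace norm over all close pairs, for three classes of input:

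- $\epsilon_{\rm coh}(r)$ is the supremum for coherent states of amplitude $r$.
- $\epsilon_{\rm cut}(n)$ is the supremum for states with at most $n$ photons.
- $\epsilon_{\rm av}(\bar n)$ is the supremum for states with average photon number at most $\bar n$.

The last two allow an arbitrary idler, whose energy is not counted. Thus $\epsilon_{\rm av}$ is the worst case energy-constrained diamond norm. No bound that assumes only Eq. (1) can be smaller than these quantities.

Logarithms are natural, $c$ and $C$ denote positive absolute constants, and

$$L=\log\frac2{\epsilon_0},\qquad \Lambda=\frac{L+3}{\min(1,\tau)}.$$

We will show that there are unique $A,T>0$ with

$$\tau=A\sum_{k\text{ odd}}\frac1{\sinh^2kT},\qquad L=A^2\sum_{k\text{ odd}}\frac{2kT\coth kT-1}{\sinh^2kT},\tag{2}$$

where $k=1,3,5,\dots$. The two thresholds are

$$a=A\sum_{k\text{ odd}}\frac{\cosh kT}{\sinh^2kT},\qquad b=A\sum_{k\text{ odd}}\frac{(-1)^{(k-1)/2}}{\sinh kT}.\tag{3}$$

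### A. Main results: Limits of generalisation for coherent states

Define

$$f(\sigma)=A\sum_{k\text{ odd}}\frac{\cosh k\sigma}{\sinh^2kT},\qquad g(\sigma)=A\sum_{k\text{ odd}}\frac{\sinh k(T-\sigma)}{\sinh kT}.\tag{4}$$

The curve $s\mapsto f(T+is)$ is an oval through $\pm a$ and $\pm ib$. As $t$ runs from $0$ to $T$, $f(t)$ increases from $\tau$ to $a$. Set $w(r)=L$ for $0\le r\le\tau$, set $w(r)=0$ for $r\ge a$, and in between set

$$w(f(t))=4\int_t^Tg(\sigma)f'(\sigma)\,d\sigma.\tag{5}$$

**Theorem 1.** *For all $m$, $\tau$, $\epsilon_0$ and $r\ge0$,*

$$c\Lambda^{-5}e^{-w(r)}\le\epsilon_{\rm coh}(r)\le2e^{-w(r)}.\tag{6}$$

*Moreover,*

$$\epsilon_{\rm coh}(r)\le2e^{-2(a-r)^2}\quad(\tau\le r\le a),\qquad \epsilon_{\rm coh}(r)\ge2-C\Lambda^3e^{-(r-a)^2/4}\quad(r\ge a).\tag{7}$$

This gives the worst case scaling asked for in the conclusion of Ref. [1].

### B. Main results: Limits of generalisation for general states

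**Theorem 2.** *For an integer $1\le n\le b^2$, let $R_n=2e^m(2n+1)^{3m/2}e^{-2(b-\sqrt n)^2}$. Then*

$$\epsilon_{\rm cut}(n)\le R_n,\qquad \epsilon_{\rm av}(\nu n)\le2\sqrt{\nu(2-\nu)}+R_n\quad(0<\nu\le1).\tag{8}$$

*Conversely, for every integer $n$ with $\sqrt n\ge b+C\sqrt{\log\Lambda}$, there is a close pair of phase-insensitive, two-outcome detectors that an $n$-photon Fock state distinguishes perfectly. Hence $\epsilon_{\rm cut}(n)=\epsilon_{\rm av}(n)=2$.*

For fixed $m$, the passage from small error to complete failure therefore takes place within $O(\sqrt{\log\Lambda})$ of $\sqrt n=b$.

For $\eta>0$, let $\gamma(\eta)$ be the unique value of $L$ at which $b=1$ when $\tau^2=\eta$.

**Corollary 2.1.** *Fix $m$ and $\eta$. Among pairs of channels that some probe of average photon number at most $n$ distinguishes perfectly, with or without an idler,*

$$\inf_{\Psi,\Phi}\ \sup_{|\alpha|^2\le\eta n}\|(\Psi-\Phi)[|\alpha\rangle\langle\alpha|]\|_1=e^{-(\gamma(\eta)+o(1))n}\qquad(n\to\infty).$$

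**Corollary 2.2.** *Fix $\eta$, and consider unknown channels from one mode to a system of fixed finite dimension at least two. A learner may use adaptively chosen coherent probes with $|\alpha|^2\le\eta n$. With probability at least $2/3$, it must return a channel whose trace norm error is at most $1/2$ on every input with at most $n$ photons. The optimal worst case number of probes is $e^{(2\gamma(\eta)+o(1))n}$.*

## III. Limits of generalisation for coherent states

### A. From channels to a free boundary problem

For a close pair and an output operator $B$ with $\|B\|_\infty\le1$, the operator $X=\frac12(\Psi-\Phi)^\dagger[B]$ obeys

$$\|X\|_\infty\le1,\qquad|\langle\alpha|X|\alpha\rangle|\le e^{-L}\quad(|\alpha|\le\tau).\tag{9}$$

By duality, $\|(\Psi-\Phi)[\varrho]\|_1=2\sup_B|\operatorname{Tr}X\varrho|$ for every trace class $\varrho$.

Conversely, a Hermitian $X$ obeying Eq. (9) defines two detectors. One clicks with probability $\frac12(1+\operatorname{Tr}X\varrho)$, and the other with probability $\frac12(1-\operatorname{Tr}X\varrho)$. They form a close pair with output distance $2|\operatorname{Tr}X\varrho|$. For lower bounds it suffices to take $m=1$, since the detectors may ignore the other modes.

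Introduce the coordinates and the entire function

$$Z=\Big(\frac{\alpha+\bar\beta}2,\frac{\alpha-\bar\beta}{2i}\Big)\in\mathbb C^{2m},\qquad H(Z)=e^{(|\alpha|^2+|\beta|^2)/2}\langle\beta|X|\alpha\rangle .$$

Then $|Z|^2=(|\alpha|^2+|\beta|^2)/2$, and $Z$ is real exactly when $\alpha=\beta$. Eq. (9) gives

$$\log|H(Z)|\le|Z|^2\ \text{ everywhere},\qquad\log|H(Z)|\le|Z|^2-L\ \text{ for real }Z\text{ with }|Z|\le\tau.\tag{10}$$

The next lemma, proven in Appendix A, solves the corresponding extremal problem in one variable $z=x+iy$. Write $I=[-\tau,\tau]$.

**Lemma 3.** *Eq. (2) has a unique solution, and for fixed $\tau$, $b$ increases continuously and strictly from $0$ to $\infty$ with $L$. The oval bounds a domain $\Omega$ with $I\subset\Omega\subset\{|x|<a,\ |y|<b\}$. The map $f$ sends the cylinder $\{0<\operatorname{Re}\sigma<T\}/2\pi i\mathbb Z$ conformally onto $\Omega\setminus I$. The function $w$ extends to a continuous map $\mathbb C\to[0,L]$, equal to $L$ on $I$ and positive exactly on $\Omega$, with the following properties.*

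1. *$|z|^2-w$ is subharmonic on $\mathbb C$ and harmonic on $\Omega\setminus I$.*
2. *If $u$ is subharmonic, $u\le|z|^2$ on $\mathbb C$, and $u\le|z|^2-L$ on $I$, then $u\le|z|^2-w$.*
3. *$w(z)\ge w(i|z|)$.*
4. *$w(r)\ge2(a-r)^2$ for $\tau\le r\le a$, and $w(ir)\ge2(b-r)^2$ for $0\le r\le b$. In particular, $a-\tau$ and $b$ are at most $\sqrt{L/2}$.*
5. *$|w(z)-w(z')|\le1$ whenever $|z-z'|\le\delta:=1/(2\Lambda^2)$.*

Restrict $H$ to the complex line through a real unit vector. Property 2 gives $|\langle\alpha|X|\alpha\rangle|\le e^{-w(|\alpha|)}$. Together with property 4, this proves both upper bounds in Theorem 1.

### B. Channels that attain the bound

Eq. (10) retains only part of the information in $\|X\|_\infty\le1$. The following lemma, proven in Appendix B, shows that little has been lost. Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Lemma 4.** *Let $m=1$.*

*(a) Suppose $z_0$ has distance at least $d\ge1$ from $\Omega$, and let $\kappa=C\Lambda^3e^{-d^2/4}$. There is an operator $Y$ with*

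$$\big\|Y-|\bar z_0\rangle\langle z_0|\big\|_2\le\kappa,\qquad|\langle\alpha|Y|\alpha\rangle|\le\kappa e^{-L}\quad(|\alpha|\le\tau).$$

*(b) For every coherent amplitude $r\ge0$, there is an operator $Y$ with*

$$\langle r|Y|r\rangle=1,\qquad\|Y\|_2\le C\Lambda^3e^{w(r)},\qquad|\langle\alpha|Y|\alpha\rangle|\le C\Lambda^5e^{w(r)-L}\quad(|\alpha|\le\tau).$$

With $Y$ from part (b), $X=c\Lambda^{-5}e^{-w(r)}(Y+Y^\dagger)/2$ obeys Eq. (9). This proves the lower bound in Eq. (6).

For $r\ge a+1$, use part (a) with $z_0=r$ and $d=r-a$. The operator $X=(Y+Y^\dagger)/(2+2\kappa)$ obeys Eq. (9), and $\langle r|X|r\rangle\ge1-2\kappa$. For $a\le r<a+1$, the lower bound in Eq. (7) is trivial once $C$ is large. This completes the proof of Theorem 1.

## IV. Limits of generalisation for general states

Non-classical inputs are sensitive to the coherences $|\alpha\rangle\langle\beta|$. The corresponding points $Z$ usually do not lie on a complex line through a real vector, so Lemma 3 does not apply directly. The main step, proven in Appendix C, is that the bound for the cat state coherence $\beta=-\alpha$ holds for every coherence of the same energy.

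**Lemma 5.** *For any $m$ and any $X$ obeying Eq. (9),*

$$|\langle\beta|X|\alpha\rangle|\le e^{-w(i\rho)},\qquad\rho^2=\tfrac12(|\alpha|^2+|\beta|^2).$$

### A. States with a photon number cut-off

A one-mode Fock state is a superposition of coherent states of the same energy:

$$|l\rangle=c_l\int_0^{2\pi}e^{-il\phi}\,|\sqrt l\,e^{i\phi}\rangle_{\rm coh}\,\frac{d\phi}{2\pi},\qquad c_l^2=\frac{l!\,e^l}{l^l}\le e\sqrt{l+1}.$$

Let $j,k$ be $m$-mode Fock labels whose photon numbers satisfy $|j|+|k|\le2n\le2b^2$. Applying this formula in each mode, then Lemma 5 and property 4, we get

$$\tfrac12\|(\Psi-\Phi)[|k\rangle\langle j|]\|_1\le e^m(2n+1)^{m/2}e^{-2(b-\sqrt n)^2}.\tag{11}$$

Now include an idler, and let $X=\frac12((\Psi-\Phi)^\dagger\otimes\mathrm{id})[B]$ with $\|B\|_\infty\le1$. This is a contraction. Its blocks $X_{jk}$ act on the idler, and their norms are at most the left hand side of Eq. (11).

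At most $(2n+1)^m$ labels have $|j|\le2n$. Hence any operator whose blocks vanish for $|j|+|k|>2n$, and otherwise have norm at most $\|X_{jk}\|_\infty$, has norm at most $R_n/2$. The compression of $X$ to at most $n$ photons is such an operator, so $\epsilon_{\rm cut}(n)\le R_n$.

### B. States with bounded average photon number

Let $\hat n$ be the input photon number operator, and put

$$h=\lambda+(\lambda^{-1}-\lambda)\frac{\hat n}{2n},\qquad\lambda=\sqrt{\frac\nu{2-\nu}}\le1 .$$

Its eigenvalues obey $h_jh_k\ge1$ whenever $|j|+|k|\ge2n$. This is immediate if one label has at least $2n$ photons. Otherwise it follows from the weighted arithmetic–geometric mean inequality, which gives $h_j\ge\lambda^{1-|j|/n}$.

The weak integral

$$X'=\int_{-\infty}^\infty h^{it/2}Xh^{it/2}\,\frac{dt}{\pi(1+t^2)}$$

is a contraction with blocks $X_{jk}e^{-|\log(h_jh_k)|/2}$. Thus $X-h^{1/2}X'h^{1/2}$ has blocks $X_{jk}\max(0,1-h_jh_k)$. By the previous subsection, its norm is at most $R_n/2$.

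For a pure input with average photon number at most $\nu n$, it follows that

$$|\langle X\rangle|\le\langle h\rangle+\tfrac12R_n\le\sqrt{\nu(2-\nu)}+\tfrac12R_n .$$

The first inequality holds for inputs of bounded photon number, and extends to the others by truncation. Mixed inputs can be purified into the idler. This proves Eq. (8).

### C. Perfect discrimination beyond the threshold

Apply Lemma 4(a) with $z_0=i\rho$, where $\rho^2=n+\frac12$, and with $d=\rho-b$. The Fock diagonal of $|\bar z_0\rangle\langle z_0|$ is $(-1)^kp_k$, where $p_k=e^{-\rho^2}\rho^{2k}/k!$. So the numbers $y_k=\operatorname{Re}\langle k|Y|k\rangle$ obey $|y_k-(-1)^kp_k|\le\kappa$.

Stirling's formula and the ratios $p_{k+1}/p_k=\rho^2/(k+1)$ give

$$p_n\ge\frac c{\sqrt{n+1}},\qquad p_k\le\Big(1-\frac1{2n+2}\Big)p_n\quad(k\ne n).$$

Property 4 gives $\rho\le\sqrt\Lambda+d$. The hypothesis $d\ge C\sqrt{\log\Lambda}$, with $C$ large, therefore ensures that $\kappa\le p_n/(4n+4)$. It follows that $|y_k|\le|y_n|$ for all $k$, and that $|y_n|\ge\kappa$. Define

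$$X=\frac1{y_n}\sum_{k\ge0}y_k|k\rangle\langle k| .$$

This is a Hermitian contraction with $X|n\rangle=|n\rangle$. Its expectation in $|\alpha\rangle$ is the real part of the phase average of $\langle\alpha e^{i\phi}|Y|\alpha e^{i\phi}\rangle/y_n$, so Eq. (9) holds. On input $|n\rangle$, one of the associated detectors always clicks and the other never does. This completes the proof of Theorem 2.

## V. Examples: Dim, bright and equal energy probes

### A. Dim probes

As $T\to\infty$, the first term of each series dominates. We get $a\sim b\sim\tau e^T/2$ and $L\sim\tau^2Te^{2T}/2$, so

$$a^2\sim b^2\sim\frac L{\log(L/\tau^2)}\qquad(L/\tau^2\to\infty).$$

To leading order, coherent and non-classical inputs then have the same threshold.

### B. Bright probes

As $T\to0$, dominated convergence shows that both sums in Eq. (2) are asymptotic to $\pi^2/(8T^2)$. Hence $L/\tau^2\sim8T^2/\pi^2$. The alternating series gives $b/A\sim\pi/(4T)$, and a Riemann sum gives

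$$\frac{a-\tau}A=\sum_{k\text{ odd}}\frac1{1+\cosh kT}\sim\frac1{2T}.$$

Therefore

$$a-\tau\sim\frac{\sqrt{2L}}\pi,\qquad b^2\sim\frac L2\qquad(L/\tau^2\to0).$$

Here $b$ is much smaller than $\tau$. For large $L$, generalisation can fail completely on Fock states with far less energy than the training pulses.

### C. Probes of comparable energy

Numerical evaluation of Eqs. (2) and (3) gives the following rounded values.

| $T$ | $L/\tau^2$ | $a^2/\tau^2$ | $b^2/\tau^2=1/\eta$ | $L/b^2=\gamma(\eta)$ |
|---|---|---|---|---|
| 0.5 | 0.319 | 1.57 | 0.159 | 2.001 |
| 0.975 | 2.10 | 2.73 | 1.00 | 2.10 |
| 1.5 | 10.5 | 6.02 | 4.12 | 2.56 |
| 2 | 41.4 | 14.6 | 12.7 | 3.27 |

In particular, $\gamma(1)\approx2.10$, whereas $\gamma(\eta)\ge2$ for all $\eta$ by property 4. Once the training pulses are as bright as the test states, any further increase in their energy lowers the exponent of the sample cost by less than five per cent.

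## VI. Discrimination and tomography interpretations and comparison with existing works

The closest work is Ref. [1], from which we take the problem. Its bounds use a truncated and smoothed P-representation. They establish that generalisation is possible, but do not locate where it fails. Ref. [1] also observes that such bounds limit quantum advantage in channel discrimination. Corollary 2.1 gives the exact exponent of this limit when the energy of each coherent probe is capped. Our extremal detectors resemble the parity channels of Ref. [1]. They measure parity within a Poisson envelope, with a small correction that suppresses the response on the training set.

Exponential advantages over coherent probes are known for particular families of channels, notably random displacements [6–8]. Corollaries 2.1 and 2.2 instead concern the worst case over channels, with a given ratio of probe energies. Structured classes, such as those of Refs. [1,9], can be much easier to learn.

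The use of analyticity in process tomography goes back to Ref. [3]. Optimal extrapolation from inexact data has been studied for functions bounded in a prescribed ellipse [4], and for entire functions seen through a soft window, using weighted potential theory [5]. In our problem the domain of extrapolation is itself unknown, and the extremal function must come from a bounded operator.

Several of our tools are classical. Lemma 3 is an obstacle problem of Hele-Shaw type [10], and $f+2g$ parametrises the Schwarz function [11] of its free boundary. Lemma 4 uses the standard construction of peak functions from Hörmander's estimate [12], as in the theory of weighted Bergman kernels [13]. Lemma 5 is inspired by Poletsky's analytic discs [14] and their use for product sets [15]. We are not aware of an earlier derivation of the two thresholds or of the comparison in Lemma 5.

## VII. Conclusion

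For arbitrary channels on a fixed number of modes, a test with coherent states certifies coherent inputs up to amplitude about $a$, and arbitrary inputs up to about $b^2$ photons. Neither range can be extended by more than $O(\sqrt{\log\Lambda})$ in amplitude without further assumptions.

We have not optimised the absolute constants or the width of this window. For average photon numbers below $b^2$, Eq. (8) bounds the error, but we do not determine its exact value. The threshold for general inputs also remains open when the number of modes is comparable to the photon number.

## Appendix A: The free boundary problem

We prove Lemma 3. Fix $\tau,T>0$, define $A$ and $L$ by Eq. (2), and write $\sigma=t+is$. Uniqueness of $T$ is proven last.

**The conformal map.** Expanding $\sinh^{-2}kT=4\sum_{j\ge1}je^{-2jkT}$ and summing over odd $k$ gives, for $|t|<2T$,

$$f(\sigma)=A\sum_{j\ge1}j\Big[\frac1{\sinh(2jT-\sigma)}+\frac1{\sinh(2jT+\sigma)}\Big]=F(\cosh\sigma),\qquad F(\xi)=\sum_\lambda\frac{q_\lambda\,\xi}{1-\lambda\xi}.$$

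Here $\lambda$ runs over $\pm1/\cosh2jT$, with positive summable weights $q_\lambda=Aj\sinh(2jT)/\cosh^2(2jT)$.

The function $F$ is injective on the disc $|\xi|<\cosh2T$, by a standard argument for Stieltjes transforms (cf. [16]). Its difference quotient is

$$\sum_\lambda\frac{q_\lambda}{(1-\lambda\xi)(1-\lambda\xi')}.$$

For fixed $\xi$, the numbers $1-\lambda\xi$ lie on the segment with endpoints $1\pm\xi/\cosh2T$, which subtends an angle less than $\pi/2$ at the origin. All terms of the sum thus lie in a sector of opening less than $\pi$, so the sum is non-zero.

Let $\Omega$ be the image under $F$ of the filled ellipse $\{\cosh\sigma:0\le t<T\}$, whose closure lies in this disc. The map $F$ is injective, odd and real on the real axis, with $F'(0)>0$. It therefore preserves each half-axis and each quadrant. Since $F(1)=\tau$, the map $f$ sends the cylinder conformally onto $\Omega\setminus I$. The boundary of $\Omega$ is analytic and meets the axes at $\pm a$ and $\pm ib$.

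**The function $w$.** We can write

$$g(\sigma)=\frac A{2\sinh\sigma}-A\sum_{k\text{ odd}}(\coth kT-1)\sinh k\sigma.\tag{A1}$$

So $g$ is meromorphic for $|t|<2T$, and purely imaginary on $t=0$. Its poles are simple and lie at zeros of $f'$, so $gf'$ is holomorphic. On $t=T$, Eq. (4) gives $g=-i\operatorname{Im}f$. For $0\le t\le T$, set

$$w(f(\sigma))=2(\operatorname{Im}f(\sigma))^2+4\operatorname{Re}\int_\sigma^Tgf' .\tag{A2}$$

Locally, in the variable $z=f(\sigma)$,

$$w_x=-4\operatorname{Re}g,\qquad w_y=4(y+\operatorname{Im}g),\qquad\nabla^2w=4 .$$

The gradient vanishes on $t=T$. The right hand side of Eq. (A2) is zero at $\sigma=T$, so it vanishes on that whole line. In particular, the integral has no real period, and $w$ is single valued.

On $t=0$, $f$ is real and $g\,df$ is imaginary, so $w$ is constant on $I$. To find the constant, note that the average of $2(\operatorname{Im}f)^2$ over $s$ is

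$$M(t)=A^2\sum_{k\text{ odd}}\frac{\sinh^2kt}{\sinh^4kT}.$$

The other term in Eq. (A2) is harmonic and periodic, so its average is affine in $t$. The average of $w$ vanishes with its derivative at $t=T$, so it equals $M(t)-M(T)-M'(T)(t-T)$. At $t=0$ this is $TM'(T)-M(T)=L$.

Extend $w$ by zero outside $\Omega$. It is continuous, and it is $C^1$ off $I$. The maximum principle on $\Omega\setminus I$ shows that $w\le L$, and that $w$ is even in $x$ and in $y$.

Consider $\operatorname{Re}g$ on the rectangle $0<t<T$, $0<s<\pi/2$. It is positive on the side $s=0$ and zero on the other three sides. By Eq. (A1), its lower limit at the corner $\sigma=0$ is non-negative. It is therefore positive inside. Hence $w$ is non-increasing in $|x|$, and strictly decreasing in $|x|$ within $\Omega\setminus I$. Moving horizontally outwards to $\partial\Omega$ shows that $w>0$ on $\Omega$.

**Properties 1 and 2.** Off $I$, the distributional Laplacian of $w$ is $4$ times the indicator function of $\Omega$. At points of $I$, the sub-mean inequality for $|z|^2-w$ follows from $w\le L$. This proves property 1. Property 2 is the maximum principle on $\Omega\setminus I$.

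**Property 3.** We use a reflection argument in the style of Ref. [17]. For $0<\psi<\pi/2$, let $z^*=e^{2i\psi}\bar z$, and consider $w(z^*)-w(z)$ on the sector $\psi-\pi/2<\arg z<\psi$. This function vanishes on both edges, where $z^*=\pm z$, and for large $|z|$.

The point $z^*$ is never real. So wherever the function is positive, $z^*\in\Omega\setminus I$, and the function is subharmonic there by property 1. By the maximum principle it is nowhere positive.

Taking $\psi=(\phi+\phi')/2$ for $0\le\phi<\phi'\le\pi/2$ shows that $w(re^{i\phi})$ is non-increasing on $0\le\phi\le\pi/2$. This proves property 3. We also have $w(z)\le w(|z|)$ and $w(z)\le w(iy)$, which place $\Omega$ in the stated rectangle.

**Property 4.** On the imaginary axis between $0$ and $ib$, we have $w_{xx}\le0$, so $w_{yy}\ge4$. On the real axis between $\tau$ and $a$, we have $w_r\le0$ and $w_{\phi\phi}\le0$, so the polar form of the Laplacian gives $w_{rr}\ge4$. Integrating twice from $\partial\Omega$ gives both inequalities.

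**Property 5.** Let $\ell=\min(1,\tau)$. Every point of $I$ lies in an interval $J=[x_0-\ell,x_0+\ell]\subset I$. Use coordinates $z=x_0+\ell\cosh(t+is)$ with $t\ge0$.

The function $2y^2-w$ is subharmonic. It equals $-L$ on $t=0$, and is less than $3$ on $t=1$. Hence $w\ge L-(L+3)t$ for $t\le1$. Also,

$$\operatorname{dist}(z,J)\ge\ell(\cosh t-1)\ge\ell t^2/2 .$$

Therefore $w\ge L-1$ within distance $\delta$ of $I$. For $|\zeta|\le\delta$, property 2 now applies to $u(z)=|z|^2-w(z+\zeta)-1$, and gives $w(z)\le w(z+\zeta)+1$.

**Dependence on the parameters.** By properties 1 and 2, the pair $(\tau,L)$ determines $w$. It therefore determines $\Omega\setminus I$, and hence $T$, which is a conformal invariant of this annulus. For fixed $\tau$, $L$ is continuous in $T$, with limits $0$ and $\infty$ by the series estimates in Section V. So $T\mapsto L$ is an increasing bijection.

Property 2 also shows that $w$, and hence $b$, is non-decreasing in $L$. Finally, $b$ is real analytic in $T$, with limits $0$ and $\infty$, so it is strictly increasing. ∎

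## Appendix B: Construction of the operators

We prove Lemma 4, using the following form of Hörmander's theorem [12]. Let $\varphi$ be continuous on $\mathbb C$, with $\varphi-\lambda|z|^2$ subharmonic for some $\lambda>0$. Write $\|v\|_\varphi^2=\int|v|^2e^{-\varphi}\,d^2z$. Then, for every smooth compactly supported $h$, there is a solution of

$$\bar\partial v=h,\qquad\|v\|_\varphi^2\le2\lambda^{-1}\|h\|_\varphi^2.\tag{B1}$$

To an entire function $K$ of one variable, associate the operator with Fock matrix

$$\langle j|Y_K|k\rangle=\frac{K^{(j+k)}(0)}{2^{j+k}\sqrt{j!\,k!}}.$$

The binomial theorem gives

$$\|Y_K\|_2^2=\sum_{l\ge0}\frac{|K^{(l)}(0)|^2}{2^l\,l!}=\frac2\pi\int|K|^2e^{-2|z|^2}d^2z,\qquad\langle\alpha|Y_K|\alpha\rangle=e^{-|\alpha|^2}K(\operatorname{Re}\alpha).\tag{B2}$$

The function $K_0(z)=e^{2\bar z_0z-|z_0|^2}$ corresponds to $|\bar z_0\rangle\langle z_0|$. It obeys $|K_0|^2e^{-2|z|^2}=e^{-2|z-z_0|^2}$.

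Choose the weight

$$\varphi=2|z|^2-2(1-\Lambda^{-1})w .$$

Then $\varphi\le2|z|^2$, and by property 1, Eq. (B1) applies with $\lambda=2/\Lambda$.

Let $x\in I$, and let $v$ be holomorphic on the disc $|z-x|<\delta$. By property 5, $(1-\Lambda^{-1})w\ge L-2$ on this disc. The sub-mean inequality for $|v(z)e^{x^2-2xz}|^2=|v|^2e^{2|z-x|^2-2|z|^2}$ therefore gives

$$|v(x)|e^{-x^2}\le C\Lambda^2e^{-L}\|v\|_\varphi.\tag{B3}$$

**Part (a).** Take a smooth cut-off $0\le\chi\le1$ that equals $1$ for $|z-z_0|\le d/2$, vanishes for $|z-z_0|\ge3d/4$, and has $|\bar\partial\chi|\le C/d$. Since $w=0$ on its support, $\|K_0\bar\partial\chi\|_\varphi\le Ce^{-d^2/4}$. Solve $\bar\partial v=K_0\bar\partial\chi$ with $\|v\|_\varphi\le C\Lambda^{1/2}e^{-d^2/4}$.

The function $K=\chi K_0-v$ is entire, and $K-K_0=-(1-\chi)K_0-v$. By Eq. (B2),

$$\|Y_K-Y_{K_0}\|_2\le e^{-d^2/4}+\|v\|_\varphi\le\kappa .$$

Within distance $\delta$ of $I$, we have $K=-v$. Eqs. (B2) and (B3) then give $|\langle\alpha|Y_K|\alpha\rangle|\le\kappa e^{-L}$ for $|\alpha|\le\tau$.

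**Part (b).** Put $z_0=r$. Now take $\chi$ equal to $1$ for $|z-r|\le\delta/2$ and to $0$ for $|z-r|\ge\delta$, with $|\bar\partial\chi|\le C/\delta$. Eq. (B1) applies to $\tilde\varphi=\varphi-|z-r|^2/\Lambda$, with $\lambda=1/\Lambda$. Using property 5, we can solve

$$\bar\partial v=\frac{K_0\,\bar\partial\chi}{z-r},\qquad\|v\|_{\tilde\varphi}^2\le C\Lambda\delta^{-2}e^{2w(r)} .$$

The function $K=\chi K_0-(z-r)v$ is entire. Since $v$ is holomorphic near $r$, we have $K(r)=e^{r^2}$. The inequality $|z-r|^2\le\Lambda e^{|z-r|^2/\Lambda}$ gives $\|K\|_\varphi\le C\Lambda^3e^{w(r)}$. All three claims follow from Eqs. (B2) and (B3), applied to $K$. ∎

## Appendix C: Bounding arbitrary coherences

We prove Lemma 5. By the definition of $H$, it suffices to deduce from Eq. (10) that

$$\log|H(Z)|\le\rho^2-w(i\rho),\qquad\rho=|Z| .$$

This is immediate for $\rho=0$ and for $\rho\ge b$. Otherwise, write $i\rho=f(\theta T+i\pi/2)$ with $0<\theta<1$.

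**Curves and their costs.** Let $\mu$ be the harmonic measure of the strip $0\le\operatorname{Re}\zeta\le1$, seen from the point $\theta$. It gives mass $1-\theta$ to the left edge. Call $G$ *admissible* if it is bounded and continuous on the strip, holomorphic inside, and maps the left edge into $I$. Define its cost by

$$E(G)=\int|G|^2d\mu-|G(\theta)|^2\ge0 .$$

Keep $\tau$ fixed, and let $f_{T'}$, $w_{T'}$ and $L'$ belong to another parameter $T'$. For admissible $G$, the function $|G|^2-w_{T'}(G)$ is bounded and subharmonic. Since $w_{T'}\ge0$, with $w_{T'}=L'$ on $I$,

$$E(G)\ge(1-\theta)L'-w_{T'}(G(\theta)).\tag{C1}$$

Equality holds for $G(\zeta)=f_{T'}(T'\zeta+is)$, because the function is then harmonic and $w_{T'}(G)$ vanishes on the right edge. In particular, $G_0(\zeta)=f(T\zeta+i\pi/2)$ has

$$G_0(\theta)=i\rho,\qquad E(G_0)=(1-\theta)L-w(i\rho).\tag{C2}$$

**Comparison on a circle.** We claim that for every $z\in\mathbb C$ with $|z|=\rho$, there is an admissible $G_z$ with $G_z(\theta)=z$ and $E(G_z)\le E(G_0)$.

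If $z\in I$, take a constant. Otherwise, consider the closed curves $s\mapsto f_{T'}(\theta T'+is)$, which depend continuously on $T'$.

- As $T'\to0$, we have $L'\to0$. By Lemma 3, the curves lie in rectangles shrinking to $I$, so their winding number about $z$ is eventually $0$.
- As $T'\to\infty$, the coefficient of $\cosh\sigma$ in $f_{T'}$ tends to $\tau$, and the other terms are $O(\tau e^{-T'})$ on the curve. The winding number is eventually $1$.

Some curve must therefore pass through $z$. Let $G_z(\zeta)=f_{T'}(T'\zeta+is)$ for the corresponding $T'$ and $s$. Using the equality case of Eq. (C1), then property 3, and then Eq. (C1) for $G_0$, we get

$$E(G_z)=(1-\theta)L'-w_{T'}(z)\le(1-\theta)L'-w_{T'}(i\rho)\le E(G_0).$$

This proves the claim.

**Combining the coordinates.** Write the $2m$ coordinates of $Z$ as $Z_l=\lambda_lz_l$, where $|z_l|=\rho$, $\lambda_l\ge0$ and $\sum_l\lambda_l^2=1$. The map $\mathbf G=(\lambda_lG_{z_l})_l$ sends $\theta$ to $Z$, and sends the left edge into the real ball of radius $\tau$.

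The function $\log|H\circ\mathbf G|$ is subharmonic and bounded above. Eqs. (10) and (C2) give

$$\log|H(Z)|\le\int|\mathbf G|^2d\mu-(1-\theta)L=\rho^2+\sum_l\lambda_l^2E(G_{z_l})-(1-\theta)L\le\rho^2-w(i\rho).\qquad∎$$

## Appendix D: Discrimination and sample complexity

Put $\tau^2=\eta n$ and $L=\ell n$, with $\ell>0$ fixed. By the homogeneity of Eqs. (2) and (3), the ratio $q=b^2/n$ does not depend on $n$. By Lemma 3, $q<1$ if $\ell<\gamma(\eta)$, and $q>1$ if $\ell>\gamma(\eta)$. Also, $\Lambda=O(n)$.

**Proof of Corollary 2.1.** If $q<1$ and $n$ is large, Theorem 2 gives a close pair that $|n\rangle$ distinguishes perfectly.

If $q>1$, apply Eq. (8) with $n'=\lfloor(1+q)n/2\rfloor$ and $\nu=n/n'$. Then $R_{n'}\to0$ and $\nu\to2/(1+q)<1$. Hence $\epsilon_{\rm av}(n)<2$ for large $n$, and no close pair can be distinguished perfectly. Letting $\ell\to\gamma(\eta)$ from each side proves the result. ∎

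**Proof of Corollary 2.2.** For the lower bound, take $\ell<\gamma(\eta)$ and the two detectors of Section IV C. A successful learner identifies which of them is the target, because their outputs on $|n\rangle$ are at distance $2$.

Each probe returns a classical bit, with click probabilities $(1\pm x)/2$ under the two hypotheses, where $|x|\le e^{-L}$. For large $n$, the relative entropy per probe is

$$x\log\frac{1+x}{1-x}\le4e^{-2L}.$$

The chain rule, which allows adaptive choices, and Pinsker's inequality show that at least $ce^{2L}$ probes are needed.

For the upper bound, take $\ell>\gamma(\eta)$. For any contraction $X$, the function $Q(\alpha)=\langle\alpha|X|\alpha\rangle$ has the entire extension $e^{-Z\cdot Z}H(Z)$, whose modulus is at most $e^{2|Z|^2}$. By Cauchy's estimates at radius $2\tau$, its Taylor polynomial $P$ of degree $D$ approximates it on the training disc to within $e^{8\tau^2}2^{-D}$. Choose $D=O(n)$ so that this is at most $e^{-L}/8$.

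Kellogg's inequality [18] states that, on a disc of radius $\tau$, the directional derivatives of a polynomial of degree $D$ are at most $D^2/\tau$ times its maximum modulus. Choose a net of $O(n^4)$ points in the disc, with covering radius $\tau/(2D^2)$. Then $\max_{\rm disc}|P|\le2\max_{\rm net}|P|$, and so

$$\max_{\rm disc}|Q|\le2\max_{\rm net}|Q|+\tfrac38e^{-L}.\tag{D1}$$

Estimate the output at every net point to trace norm $e^{-L}/4$. In fixed dimension, Hoeffding's inequality shows that $O(e^{2L}\log n)$ copies per point make all the estimates accurate with probability at least $2/3$. Return any channel that fits the estimates to the same accuracy. When the estimates are accurate, the target is one such channel.

The returned channel and the target then differ by at most $e^{-L}/2$ on the net. Applying Eq. (D1) to $X=\frac12(\Psi-\Phi)^\dagger[B]$ shows that they form a close pair. By Theorem 2, the error on inputs with at most $n$ photons is at most $R_n\to0$. The total number of probes is $O(e^{2\ell n}n^4\log n)$. Letting $\ell\to\gamma(\eta)$ in both bounds completes the proof. ∎
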